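\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\back}{\operatorname{back}}

\title{Pay on Success: Short Proofs of Reduction and Hardness in
Instructional Sequencing over Prerequisite DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a failed lesson leaves the learner exactly as before, how much theory does
it take to remove chance from instructional planning? Han et al.\ showed that,
on a finite prerequisite DAG with positive time-homogeneous costs and success
probabilities, minimizing expected total cost is a deterministic shortest-path
problem, with the same optimal values, minimizing actions, and optimal
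deterministic stationary policies. Their proof rests on the
Bertsekas--Tsitsiklis theory of stochastic shortest paths. We prove the whole
theorem by counting the attempts made on one edge. The count shows that every
policy terminates and pays, in expectation, the deterministic cost of the path
traced by its successes. We also reprove their companion NP-completeness
theorem, keeping all its restrictions and the tournament form of its hard
instances. Our reduction starts from satisfiability and simplifies that of
Conitzer, using four vertex classes per variable in place of six.
\end{abstract}

% ===========================================================================
\section{Introduction}
% ===========================================================================

Why can a tutor who reacts to every failure do no better than one who fixes the
syllabus in advance? Han, Chen, Jiang, Shi, and Stevens~\cite{han} study a
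finite model in which a learner with mastered set $s$ attempts a concept $v$ at
cost $T_v$. The attempt adds $v$ to $s$ with probability $p(v,s)>0$ and
otherwise changes nothing. Their main theorem, the \emph{exact stochastic
collapse}, identifies the minimization of expected total cost with a
shortest-path problem whose edges cost $T_v/p(v,s)$. A companion theorem shows
that this deterministic problem is NP-hard.

The existing proof of the collapse has five stages. A geometric tail estimate
shows that all policies terminate. The theorem of Bertsekas and
Tsitsiklis~\cite{bt} then supplies the Bellman equation and the optimality of
greedy policies. An algebraic identity removes the self-loops, an induction
identifies the optimal value with a distance, and a final argument transfers
policies in each direction.

We move the payment instead: \emph{charge nothing for a failure and
$T_v/p(v,s)$ for a success}. The expected charge for an attempt is still $T_v$,
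but the total charge is now the length of a path in the deterministic graph.
The cost of every policy is therefore an average of path lengths, and the cost
of a deterministic stationary policy is the length of a single path. One
calculation thus gives termination, equality of values, and both policy
transfers. Of the five stages we keep only the algebraic identity, which is
needed because the statement mentions Bellman minimizers.

For hardness, Han et al.\ cite the NP-hardness of feedback arc set in
tournaments, which carries all the difficulty. We prove that result too, with a
variable gadget consisting of a directed triangle and a sink. Our improvement
here concerns tournament instances. If arbitrary binary transfer matrices are
allowed, Karp's classical reduction already suffices and is shorter; we recall
it in Section~\ref{sec:complexity}.

The two theorems are due to Han et al., and our contribution is their proofs.
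Sections~\ref{sec:model} and~\ref{sec:complexity} give the statements, and the
supplementary material gives the complete arguments. The proof of the collapse
cites no outside result. The proof of hardness cites only the NP-completeness
of satisfiability.

% ===========================================================================
\section{Related Work}
% ===========================================================================

\subsection{Self-Loops and Attempt Counts}

Replacing a self-loop by the cost $T/p$ is a known device, as Han et al.\
acknowledge; it underlies the planning heuristic of Keyder and
Geffner~\cite{kg}. The usual derivation rearranges the Bellman equation, and so
presupposes that this equation describes the optimum over all policies. Our
proof does not.

We work with expected state--action counts, the standard variables in
linear-programming treatments of stochastic shortest paths~\cite{gs}. Our
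counting step is an elementary instance of Wald's identity~\cite{wald}. The
closest formula we know is that of Doerr and K\"otzing~\cite{dk}, who write the
expected running time of a monotone level process as a sum of visit
probabilities divided by leaving probabilities. We count by edge rather than by
level. An edge has a fixed success probability however the policy behaves, so
the formula stays exact for policies that randomize or switch concepts after a
failure.

\subsection{Feedback Arc Set in Tournaments}

Karp~\cite{karp} proved feedback arc set NP-complete in general digraphs. For
tournaments, Ailon, Charikar, and Newman~\cite{acn} gave a randomized
reduction. Alon~\cite{alon} and Charbit, Thomass\'e, and Yeo~\cite{cty} gave
deterministic ones using explicit pseudorandom orientations; these are the
results that Han et al.\ invoke.

Our reduction is closest to Conitzer's reduction from
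satisfiability~\cite{conitzer}; see also its adaptation by
Lampis~\cite{lampis}. From it we take the large vertex classes for variables,
the single vertices for clauses, and the rotation of a triangle as a truth
value. That construction has six classes per variable. The recent reductions of
Peters~\cite{peters} and Madarasi~\cite{madarasi} use gadgets of six classes,
with further padding in the latter. They also realize their tournaments by
three voters, which we do not attempt. What we add is a four-class gadget in
which one rule wires every clause and one symmetric difference evaluates all
its positions. The averaging argument that handles the classes is known; see
\cite[footnote~4]{peters}.

% ===========================================================================
\section{Model and Exact Reduction}
\label{sec:model}
% ===========================================================================

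We recall the two problems compared in~\cite{han} and then state the collapse.

\begin{definition}[Primitive problem]
Let $G$ be a finite DAG on a set $V$ of concepts. A \emph{state} is a subset of
$V$ that contains all ancestors of its elements. The \emph{feasible actions}
$\mathcal A(s)$ at a state $s$ are the concepts $v\notin s$ whose ancestors all
lie in $s$. An attempt of $v\in\mathcal A(s)$ costs $T_v\in(0,\infty)$.
Whatever the earlier history, it moves the state to $s\cup\{v\}$ with
probability $p(v,s)\in(0,1]$ and otherwise leaves it at $s$. Attempts continue
until the state is $V$.

A \emph{policy} $\pi$ chooses feasible actions, possibly at random and
depending on the past. Its expected total cost from $s$ is $J^\pi(s)$, and
$J^*(s)=\inf_\pi J^\pi(s)$.
\end{definition}

\begin{definition}[Collapsed problem]
The graph $L$ has the states as vertices. For each $v\in\mathcal A(s)$ it has
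an edge $e=(s,v)$ from $s$ to $s\cup\{v\}$, of cost $c(e)=c(s,v)=T_v/p(v,s)$.
The cost of a path $\gamma$ is $C(\gamma)=\sum_{e\in\gamma}c(e)$, and $D(s)$ is
the least cost of a path from $s$ to $V$.
\end{definition}

Edges enlarge the state, and every minimal element of $V\setminus s$ is
feasible at $s$. Hence every maximal path in $L$ ends at $V$. Splitting off the
first edge of a path gives
\begin{equation}
\label{eq:distance}
D(s)=\min_{v\in\mathcal A(s)}\widetilde Q(s,v)
\quad (s\ne V),
\qquad\text{where}\quad
\widetilde Q(s,v)=c(s,v)+D(s\cup\{v\}).
\end{equation}
The corresponding Bellman expression for the primitive problem is
\[
Q(s,v)=T_v+p(v,s)\,J^*(s\cup\{v\})+\bigl(1-p(v,s)\bigr)J^*(s).
\]
A \emph{deterministic stationary policy} is a map $\mu$ with
$\mu(s)\in\mathcal A(s)$ for all $s\ne V$. In $L$ it follows the edges
$(s,\mu(s))$. In the primitive problem it retries $\mu(s)$ until it succeeds.

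\begin{theorem}[Exact stochastic collapse; Theorem~1 of~\cite{han}]
\label{thm:collapse}
For the two problems just defined:
\begin{enumerate}
\item[(a)] $J^*(s)=D(s)$ at every state $s$.
\item[(b)] Every deterministic stationary policy has the same value in both
problems from every state. In particular, it is optimal in one if and only if
it is optimal in the other.
\item[(c)] At every state $s\ne V$, the same actions minimize $Q(s,\cdot)$ and
$\widetilde Q(s,\cdot)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
The successes of a policy trace a random path $\Gamma$ in $L$. An edge
$e=(s,v)$ is crossed at most once, so $\Prob(e\in\Gamma)$ is $p(v,s)$ times the
expected number of attempts on $e$. Multiplying by $c(e)$ and summing gives
$J^\pi=\E[C(\Gamma)]$, from which the three claims follow.
Appendix~\ref{app:collapse} contains the full proof.

\medskip
\noindent\textbf{Remark.} The identity $J^\pi=\E[C(\Gamma)]$ also covers
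randomized and history-dependent policies, which the policy correspondence
in~\cite{han} leaves aside. Any policy is optimal from a given state exactly
when its successes almost surely trace a shortest path.

% ===========================================================================
\section{Computational Complexity of the Collapsed Problem}
\label{sec:complexity}
% ===========================================================================

We turn to the cost of finding a shortest path. Paths from $\varnothing$ to $V$
in $L$ are the orderings $\sigma$ of $V$ that respect the prerequisites, so we
write $C(\sigma)$ for their costs.

\paragraph{The decision problem.}
An instance of \emph{Restricted Ariadne Sequencing}~\cite{han} consists of a
DAG on $n$ concepts, positive rational costs $T_v$, a binary matrix
$B=(b_{uv})_{u\ne v}$, and a rational $K$. It asks whether some valid ordering
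has $C(\sigma)\le K$ when
\begin{equation}
\label{eq:oracle}
p(v,s)=\Bigl(2-\frac1n\sum_{u\in s}b_{uv}\Bigr)^{-1}.
\end{equation}
Read $B$ as a digraph with an arc $u\to v$ whenever $b_{uv}=1$, and let $a$ be
its number of arcs. It is a \emph{tournament} if exactly one arc joins each
pair of vertices. An arc $u\to v$ is \emph{backward} in $\sigma$ if $v$
precedes $u$, and $\back(\sigma)$ counts these arcs. With unit attempt costs,
each forward arc saves $1/n$, so, as Han et al.\ observed,
\begin{equation}
\label{eq:cost}
C(\sigma)=2n-\frac{a-\back(\sigma)}{n}.
\end{equation}

\begin{theorem}[Hardness of optimal sequencing; Theorem~3 of~\cite{han}]
\label{thm:hardness}
Restricted Ariadne Sequencing is NP-complete, and its optimization version is
NP-hard. Both claims hold for instances with no prerequisite edges, unit
attempt costs, nonnegative binary transfer of uniform magnitude $1/n$, and
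success probabilities that are monotone in $s$ and lie in $[1/2,1)$. One may
further require $B$ to be a tournament.
\end{theorem}

\paragraph{Proof sketch.}
Give each variable of a CNF formula a block of four vertices, and give each
clause a vertex that receives arcs from exactly two vertices of every block. A
clause vertex pays two backward arcs for each block that lies wholly on one
side of it. It can avoid paying for one block precisely when that block begins
with its two in-neighbors, which encodes a true literal of the clause.
Replicating the block vertices forces the blocks into place.
Appendix~\ref{app:hardness} contains the full proof.

\paragraph{Without the tournament requirement.}
The last sentence of Theorem~\ref{thm:hardness} comes from the proof
in~\cite{han} rather than its statement. If it is dropped, Karp's reduction
from vertex cover~\cite{karp} is enough. For each vertex $u$ of a graph take an
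arc $u^-\to u^+$, and for each edge $uw$ take arcs $u^+\to w^-$ and
$w^+\to u^-$. Each edge yields a directed $4$-cycle, so the vertices owning the
tails of backward arcs form a cover of size at most $\back(\sigma)$.
Conversely, if $S$ is a cover with complement $I$, the ordering
$S^+,I^-,I^+,S^-$ has exactly $|S|$ backward arcs. Now apply~\eqref{eq:cost}.

% ===========================================================================
\section{Conclusion}
% ===========================================================================

In the finite, time-homogeneous model where failure changes nothing, every
policy costs an average of deterministic path lengths. This fact gives the
exact collapse without stochastic dynamic programming. The hardness of choosing
the best path, even under tournament transfer, needs only a triangle and a sink
for each variable. We have not revisited the tractability results or the
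experiments of~\cite{han}.

% ===========================================================================
\appendix
\section*{Supplementary Material}
% ===========================================================================

\section{Proof of Theorem 1: Exact Stochastic Collapse}
\label{app:collapse}

Fix any policy $\pi$ and starting state $s_0$. Say that an attempt is \emph{on}
the edge $e=(s,v)$ if it attempts $v$ in state $s$. The edges of the successful
attempts form a random path $\Gamma$ in $L$ that starts at $s_0$.

\begin{lemma}[Pay on success]
\label{lem:pay}
Almost surely $\Gamma$ ends at $V$, and $J^\pi(s_0)=\E[C(\Gamma)]$.
\end{lemma}

\begin{proof}
Let $N_e\in\{0,1,\dots,\infty\}$ count the attempts on $e=(s,v)$. At most one
of them succeeds, because the process never returns to a state it has left.
Hence
\begin{align*}
\Prob(e\in\Gamma)
&=\sum_{t\ge1}\Prob(\text{attempt $t$ is on $e$ and succeeds})\\
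&=p(v,s)\sum_{t\ge1}\Prob(\text{attempt $t$ is on $e$})
 =p(v,s)\,\E[N_e].
\end{align*}
Since $p(v,s)>0$, each $\E[N_e]$ is finite. There are finitely many edges, so
the process almost surely stops, and it stops only at $V$. Finally,
\[
J^\pi(s_0)=\sum_{e=(s,v)}T_v\,\E[N_e]
=\sum_e c(e)\,\Prob(e\in\Gamma)=\E[C(\Gamma)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
By Lemma~\ref{lem:pay}, every policy has $J^\pi(s_0)\ge D(s_0)$. Under a
deterministic stationary policy $\mu$, the path $\Gamma$ is almost surely the
one that $\mu$ follows in $L$, so $J^\mu(s_0)$ is the cost of that path.
Choosing $\mu$ to follow a shortest path gives $J^*(s_0)=D(s_0)$. As $s_0$ was
arbitrary, this proves (a) and (b).

For (c), substituting $J^*=D$ into the definition of $Q$ gives the identity
used in~\cite{han}:
\[
Q(s,v)-D(s)=p(v,s)\bigl(\widetilde Q(s,v)-D(s)\bigr).
\]
By~\eqref{eq:distance}, the last factor is nonnegative and vanishes for some
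$v$. Since $p(v,s)>0$, both $Q(s,\cdot)$ and $\widetilde Q(s,\cdot)$ are
minimized exactly where it vanishes.
\end{proof}

\section{Proof of Theorem 2: NP-Hardness}
\label{app:hardness}

\subsection{Source Problem}

Deciding whether a CNF formula is satisfiable is
NP-complete~\cite{cook,karp}. Let $\Phi$ be such a formula, with variables
$x_1,\dots,x_r$ and $m$ clauses. We may assume that $r,m\ge1$ and that no
clause contains both $x_i$ and $\bar x_i$.

\subsection{Construction}

We first build a small tournament $H$. For each variable take a \emph{block}
$V_i=\{h_i,x_i,\bar x_i,z_i\}$, with the triangle
$h_i\to x_i\to\bar x_i\to h_i$ and arcs from these three vertices to $z_i$.
Direct all arcs from $V_i$ to $V_j$ when $i<j$. For each clause $q$ add a
vertex, also called $q$, and put
\[
I_i(q)=
\begin{cases}
\{h_i,x_i\}&\text{if $q$ contains $x_i$},\\
\{h_i,\bar x_i\}&\text{if $q$ contains $\bar x_i$},\\
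\{h_i,z_i\}&\text{otherwise}.
\end{cases}
\]
Direct arcs from $I_i(q)$ to $q$, and from $q$ to the other two vertices of
$V_i$. Orient the pairs of clause vertices arbitrarily.

For an ordering of $H$, let $\alpha$ count the backward arcs joining two block
vertices, and let $\beta$ count those joining a block vertex and a clause
vertex. Put $\beta_0=2m(r-1)$.

\begin{lemma}[Four-vertex gadget]
\label{lem:gadget}
Every ordering of $H$ has $\alpha\ge r$, and $\alpha=r$ implies
$\beta\ge\beta_0$. Some ordering has $\alpha=r$ and $\beta=\beta_0$ if and only
if $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
Each of the $r$ triangles has a backward arc, so $\alpha\ge r$. Equality holds
exactly when, ignoring clause vertices, the blocks appear one after another as
$V_1,\dots,V_r$, each in one of the orders
\[
(h_i,x_i,\bar x_i,z_i),\qquad
(\bar x_i,h_i,x_i,z_i),\qquad
(x_i,\bar x_i,h_i,z_i).
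\]
Say that the first order \emph{selects} $x_i$, the second selects $\bar x_i$,
and the third selects nothing. Then $I_i(q)$ consists of the first two vertices
of $V_i$ exactly when $V_i$ selects a literal of $q$.

Suppose $\alpha=r$, fix a clause $q$, and let $P_i$ be the set of vertices of
$V_i$ that precede $q$. The number of backward arcs between $q$ and $V_i$ is
the size of the symmetric difference $P_i\mathbin{\triangle}I_i(q)$. This size
is $2$ when $P_i$ is $\varnothing$ or $V_i$, which is the case for all but at
most one $i$. So $q$ contributes at least $2(r-1)$ to $\beta$, with equality
exactly when $P_i=I_i(q)$ for some $i$.

Thus $\beta\ge\beta_0$. If equality holds, every clause contains a selected
literal; since no block selects two literals, $\Phi$ is satisfiable.
Conversely, given a satisfying assignment, order the blocks so that they select
its true literals. Place each clause vertex in the middle of a block that
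selects one of its literals. Then $\alpha=r$ and $\beta=\beta_0$.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
The validity and cost of an ordering can be checked in polynomial time, so the
problem is in NP.

Put $M=\beta_0+m^2$. Obtain the tournament $B$ from $H$ by replacing each block
vertex with a \emph{class} of $M$ copies. The copies inherit the arcs of the
original and form a transitive tournament among themselves. Thus $B$ has
$n=4rM+m$ vertices. We claim that $\Phi$ is satisfiable if and only if some
ordering $\sigma$ of $B$ has
\[
\back(\sigma)\le k:=rM^2+\beta_0M+M-1 .
\]

If $\Phi$ is satisfiable, take the ordering given by Lemma~\ref{lem:gadget} and
replace each block vertex with its class, in transitive order. This leaves at
most $rM^2+\beta_0M+\binom m2\le k$ backward arcs.

Conversely, suppose $\back(\sigma)\le k$. Keep all clause vertices and,
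independently, one uniformly random member of each class. What remains of
$\sigma$ is an ordering of $H$. An arc between two classes survives with
probability $1/M^2$, and an arc between a class and a clause vertex survives
with probability $1/M$. Hence
\[
\E[M^2\alpha+M\beta]\le\back(\sigma)\le k.
\]
Some outcome therefore has $M\alpha+\beta\le\lfloor k/M\rfloor=Mr+\beta_0$.
Since $M>\beta_0$, it has $\alpha\le r$. Lemma~\ref{lem:gadget} now gives
$\alpha=r$, then $\beta=\beta_0$, and so $\Phi$ is satisfiable. This proves the
claim.

Take the vertices of $B$ as concepts, with no prerequisites, unit costs, and
threshold $K=2n-\bigl(\binom n2-k\bigr)/n$. This instance is built in
polynomial time. By~\eqref{eq:cost} and the claim, it is a yes-instance exactly
when $\Phi$ is satisfiable. The sum in~\eqref{eq:oracle} has binary terms, is
nondecreasing in $s$, and lies between $0$ and $n-1$, which gives the remaining
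restrictions. An optimal ordering decides the threshold question, so the
optimization version is NP-hard as well.
\end{proof}

\end{document}
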